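\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\w}{\mathbf w}
\newcommand{\g}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\be}{\mathbf e}

\begin{document}

\title{A Short Convergence Proof for UAV-assisted Federated Edge Learning with Probabilistic Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated edge learning (FEEL) assisted by unmanned aerial vehicles (UAVs), each UAV senses its target with its own probability, and the server averages the gradients of those that succeed. Tang \emph{et al.} bounded the expected optimality gap of this process through a nested decomposition of the update, with terms expanded over all sets of participants. In this paper, we give a short and elementary proof of their theorem, with the same assumptions and constants. The proof rests on one inequality: the expected product of two distinct aggregation weights is at most $9/4$ times the product of their means. With it, gradient noise and data heterogeneity can be handled together as one scalar error in the standard descent step. The same argument improves the contraction factor and shows that the most complicated term of the original bound can be deleted.
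\end{abstract}

\begin{IEEEkeywords}
Federated edge learning, probabilistic sensing, partial participation, convergence analysis.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivations}
A UAV that collects its own training data contributes to a round of FEEL only if it senses its target. The server therefore averages a random number of gradients, and it hears from some UAVs more often than from others. The main theorem of Tang \emph{et al.} \cite[Theorem~1]{Tang} bounds the resulting optimality gap in terms of the sensing probabilities and batch sizes.\footnote{All numbering and comparisons refer to the arXiv version of \cite{Tang}.} Their design of UAV positions and resources is built on this bound.

The difficulty is the random denominator of the average, which makes the aggregation weights dependent. The proof in \cite{Tang} uses two lemmas, one for each moment of the update. The second moment is split into a noise part and a heterogeneity part, and each part into diagonal and cross terms. The surviving terms are expanded over all sets of participants, and the cross terms are expanded again around the mean sensing probability. \emph{Our goal is to replace these decompositions with a single property of the weights.}

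\subsection{Contributions}
Let $a_k$ be the random weight that the server gives to UAV $k$. Our results are the following.
\begin{itemize}
\item \textbf{A correlation inequality for the weights:} For arbitrary sensing probabilities and $j\neq k$, we show that $\E[a_ja_k]\leq\frac94\E[a_j]\E[a_k]$. The reason is that, once two UAVs participate, one more participant enlarges the denominator by a factor of at most $3/2$.
\item \textbf{A short proof of the full theorem:} We dominate the aggregation error by one nonnegative scalar, whose second moment the inequality bounds in one line. The proof needs no expansion over subsets and no separate analysis of noise and heterogeneity. Its only outside tools are the triangle and Cauchy--Schwarz inequalities.
\item \textbf{A stronger bound from the same argument:} The contraction factor improves from $1-\mu\eta(1-4L\eta)$ to $1-\mu\eta$, the learning rate may be as large as $1/L$, and the third term of the original error constant disappears.
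\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. The results are stated in Section~\ref{sec:results}, followed by conclusions in Section~\ref{sec:conclusion}. Appendix~\ref{app:theorem} contains the entire proof of the theorem, and Appendix~\ref{app:corollary} treats equal sensing probabilities.

\section{Related Works}\label{sec:related}
Several works analyze averaging over a random set of clients. Wang \emph{et al.} \cite{Wang} studied transmission outages through the first two moments of each weight, conditioned on at least one success. The analysis in \cite{Tang} uses coefficients of the same kind. Liu \emph{et al.} \cite{Liu} recently applied the bound of \cite{Tang} to visual sensing and referred to \cite{Tang} for the argument. Xiang \emph{et al.} \cite{Xiang} exhibited the bias caused by unequal link probabilities. Rahimi and Kalogerias \cite{Rahimi} proved convergence for a reweighted objective under general participation, handling the random average by Jensen's inequality. That step is too lossy for the bound considered here (see Remark~\ref{remark:jensen}).

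Two of our ingredients are standard. The descent step is the usual one for biased stochastic gradients, as in Ajalloeian and Stich \cite[Section~4]{Ajalloeian}, combined with the Polyak--\L{}ojasiewicz inequality \cite{Karimi}. The device of setting one Bernoulli summand to one is the size-bias coupling from Stein's method \cite{Goldstein,Arratia}. We derive what we need of both.

\emph{What we add is the correlation inequality for the weights and the reduction to a scalar error that it permits.} We know of no earlier proof of \cite[Theorem~1]{Tang} other than the original one.

\section{System Model}\label{sec:model}

\subsection{Learning Model}
We use the learning model of \cite{Tang}. The UAVs in $\K=\{1,\dots,K\}$ cooperate to minimize $F(\w)=\frac1K\sum_{k\in\K}F_k(\w)$. In round $n$, UAV $k$ senses its target with probability $q_k\in(0,1]$, and $X_k^{(n)}$ is the indicator of this event. The UAV positions matter only through these probabilities, which are written $q_{s,k}(\boldsymbol u_k)$ in \cite{Tang}. Let $\g_k^{(n)}$ be the stochastic gradient at $\w^{(n)}$ that UAV $k$ would upload on success, computed from a batch of size $\delta_k$. With learning rate $\eta$, the server sets
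\begin{equation}\label{eq:update}
\w^{(n+1)}=\w^{(n)}-\eta\sum_{k\in\K}a_k^{(n)}\g_k^{(n)},
\qquad a_k^{(n)}=\frac{X_k^{(n)}}{N^{(n)}},
\qquad N^{(n)}=\sum_{k\in\K}X_k^{(n)}.
\end{equation}
We drop the round index when it is clear from the context.

As in \cite[(40) and (44)]{Tang}, the indicators of a round are drawn independently of one another and of the current model and gradients. They are then conditioned on $N\geq1$, the event on which \eqref{eq:update} is defined. We write $\mathbb P_0$ and $\E_0$ for probability and expectation before this conditioning, and $\E$ for expectation after it. Let $p=\mathbb P_0(N\geq1)$.

\subsection{Aggregation Coefficients}
The weights $a_k$ are nonnegative and sum to one. The coefficients defined in \cite[(40), (44), and (49)]{Tang} are, respectively,
\begin{equation}\label{eq:coefficients}
\alpha_k=\E[a_k],\qquad
\beta_k=\E[a_k^2],\qquad
\gamma_k=\sum_{\substack{\mathcal S\subseteq\K\\ k\in\mathcal S,\ |\mathcal S|\geq2}}
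\frac{2}{|\mathcal S|}\cdot\frac{\prod_{j\notin\mathcal S}(1-q_j)}{\mathbb P_0(N\geq2)}.
\end{equation}
The formula for $\gamma_k$ is needed only to state the theorem. Our proof uses just $\gamma_k\geq0$.

\section{Convergence Bound}\label{sec:results}

\subsection{Assumptions}
The four assumptions below are those of \cite{Tang}. Each applies to every $k\in\K$ and every round.

\begin{assumption}[Smoothness]\label{as:smooth}
For all $\w$ and $\w'$,
\[
F_k(\w')\leq F_k(\w)+\langle\nabla F_k(\w),\w'-\w\rangle+\tfrac L2\|\w'-\w\|^2.
\]
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:convex}
For some $\mu>0$ and all $\w$ and $\w'$,
\[
F_k(\w')\geq F_k(\w)+\langle\nabla F_k(\w),\w'-\w\rangle+\tfrac\mu2\|\w'-\w\|^2.
\]
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
\[
\E\big[\g_k^{(n)}\,\big|\,\w^{(n)}\big]=\nabla F_k(\w^{(n)}),\qquad
\E\big[\|\g_k^{(n)}-\nabla F_k(\w^{(n)})\|^2\big]\leq\sigma_k^2/\delta_k.
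\]
\end{assumption}

\begin{assumption}[Data heterogeneity]\label{as:hetero}
\[
\E\big[\|\nabla F_k(\w^{(n)})-\nabla F(\w^{(n)})\|^2\big]\leq\Lambda_k^2.
\]
\end{assumption}

By averaging, $F$ also satisfies Assumptions~\ref{as:smooth} and~\ref{as:convex}. Together they force $\mu\leq L$.

\subsection{Theoretical Results}
Let $\w_*$ be the minimizer of $F$, and write
\[
\Delta_n=\E\big[F(\w^{(n)})-F(\w_*)\big],\qquad
v_k=\frac{\sigma_k^2}{\delta_k}+\Lambda_k^2,\qquad
\overline q=\frac1K\sum_{k\in\K}q_k.
\]
Part (a) of the next theorem is \cite[Theorem~1]{Tang}. Part (b) is the stronger estimate from which we obtain it.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:hetero} hold.

(a) Let $0<\eta<\frac1{4L}$ and $A=1-\mu\eta(1-4L\eta)$. For every $n\geq0$,
\begin{equation}\label{eq:bound}
\Delta_n\leq G\,\frac{1-A^n}{\mu\eta(1-4L\eta)}+A^n\Delta_0,
\end{equation}
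where
\begin{equation}\label{eq:G}
G=\eta\sum_{k\in\K}\alpha_k^2\sum_{k\in\K}v_k
+L\eta^2\sum_{k\in\K}\beta_k\Big(\frac{\sigma_k^2}{\delta_k}+2\Lambda_k^2\Big)
+2L\eta^2\sum_{k\in\K}\gamma_k\big((q_k-\overline q)^2+\overline q^2\big)\Lambda_k^2.
\end{equation}

(b) Let $0<\eta\leq\frac1L$. For every $n\geq0$, we have $\Delta_{n+1}\leq(1-\mu\eta)\Delta_n+G_0$, where
\begin{equation}\label{eq:G0}
G_0=\frac\eta2\Big(1+\frac54L\eta\Big)\sum_{k\in\K}\alpha_k^2\sum_{k\in\K}v_k
+\frac{L\eta^2}2\sum_{k\in\K}\beta_kv_k.
\end{equation}
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:theorem}.
\end{proof}

The resource allocation in \cite{Tang} uses equal sensing probabilities. In that case the constant can be made explicit.

\begin{corollary}\label{cor:uniform}
In the setting of Theorem~\ref{thm:main}(a), let $q_k=q$ for all $k\in\K$. Then \eqref{eq:bound} holds with $G$ replaced by
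\begin{equation}\label{eq:uniform}
\Big(\frac\eta K+\frac{L\eta^2}{K^2q}\Big)\sum_{k\in\K}v_k.
\end{equation}
\end{corollary}
\begin{proof}
The argument is given in Appendix~\ref{app:corollary}.
\end{proof}

\begin{remark}
\textbf{The third term of $G$ is unnecessary.}
\emph{In \cite[Corollary~1]{Tang}, this term is bounded by $\frac{4L\eta^2}{Kq^{K-2}}\sum_k\Lambda_k^2$, whose coefficient grows exponentially in $K$ for fixed $q<1$. The constant \eqref{eq:uniform} is at most the sum of the other two terms of that corollary. Our proof also allows the gradient noises of different UAVs to be correlated, since it never requires cross terms between UAVs to cancel.}
\end{remark}

\begin{remark}\label{remark:jensen}
\textbf{Two natural shortcuts fail.}
\emph{First, the weights need not be negatively correlated: if $q_1=q_2=1>q_3$, then $a_1=a_2$ is not constant, so $\E[a_1a_2]>\alpha_1\alpha_2$. Second, applying Jensen's inequality to the random average leaves the term $\frac{L\eta^2}2\sum_k\alpha_kv_k$, which can greatly exceed $G$. Take $q_1=1$ and $q_k=K^{-1/2}$ for $k\geq2$. Then $N-1$ is binomial, and
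\[
\alpha_1\geq\frac1{\E[N]}\geq\frac1{1+\sqrt K},\qquad
\beta_1\leq\E\Big[\frac2{N(N+1)}\Big]\leq\frac2{K+1},\qquad
\sum_{k\in\K}\alpha_k^2\leq\beta_1+\frac1{K-1}.
\]
If $v_1=1$, the other $v_k$ vanish, and $\Lambda_1=0$, that term is at least of order $K^{-1/2}$, whereas $G=O(1/K)$.}
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We derived the convergence theorem of Tang \emph{et al.} from a standard descent step and one elementary inequality for the aggregation weights. The argument covers any number of UAVs and arbitrary sensing probabilities. It also yields a smaller error constant, which can replace the original one in the optimality gap constraint used for resource allocation.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
Section~\ref{app:analysis} derives the theorem from one lemma, which is proved in Section~\ref{app:lemma}.

\subsection{Convergence Analysis}\label{app:analysis}

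\begin{lemma}\label{lem:pair}
For all distinct $j,k\in\K$, we have $\E[a_ja_k]\leq\frac94\alpha_j\alpha_k$.
\end{lemma}

Fix a round $n$ and let $0<\eta\leq1/L$. Define
\[
\w=\w^{(n)},\qquad \bh=\nabla F(\w),\qquad x_k=\|\g_k-\bh\|,\qquad Z=\sum_{k\in\K}a_kx_k.
\]
Since the weights sum to one, $\w^{(n+1)}=\w-\eta(\bh+\be)$ with $\be=\sum_ka_k(\g_k-\bh)$, and $\|\be\|\leq Z$. Assumption~\ref{as:smooth} and $L\eta\leq1$ give
\begin{align}
F(\w^{(n+1)})-F(\w)
&\leq-\eta\langle\bh,\bh+\be\rangle+\frac{L\eta^2}2\|\bh+\be\|^2\notag\\
&\leq-\eta\Big(1-\frac{L\eta}2\Big)\|\bh\|^2+\eta(1-L\eta)\|\bh\|Z+\frac{L\eta^2}2Z^2.\label{eq:descent}
\end{align}

Let $\E_s$ average over the sensing outcomes of this round, with $\w$ and all $\g_k$ held fixed. Then $r=\E_s[Z]=\sum_k\alpha_kx_k$. Since the $x_k$ are nonnegative, Lemma~\ref{lem:pair} yields
\begin{equation}\label{eq:second}
\E_s[Z^2]=\sum_{k\in\K}\beta_kx_k^2+\sum_{j\neq k}\E[a_ja_k]x_jx_k
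\leq\sum_{k\in\K}\beta_kx_k^2+\frac94r^2.
\end{equation}
Apply $\E_s$ to \eqref{eq:descent}, and use \eqref{eq:second} and $\|\bh\|r\leq\frac12(\|\bh\|^2+r^2)$. This gives
\begin{equation}\label{eq:onestep}
\E_s\big[F(\w^{(n+1)})\big]-F(\w)
\leq-\frac\eta2\|\bh\|^2+\frac\eta2\Big(1+\frac54L\eta\Big)r^2
+\frac{L\eta^2}2\sum_{k\in\K}\beta_kx_k^2.
\end{equation}
The quantities on the right satisfy
\[
\|\bh\|^2\geq2\mu\big(F(\w)-F(\w_*)\big),\qquad
r^2\leq\sum_{k\in\K}\alpha_k^2\sum_{k\in\K}x_k^2,\qquad
\E[x_k^2]\leq v_k.
\]
The first inequality follows by minimizing both sides of Assumption~\ref{as:convex}, written for $F$, over $\w'$. The second is Cauchy--Schwarz. The third follows from Assumptions~\ref{as:noise} and~\ref{as:hetero}, because $\g_k-\nabla F_k(\w)$ has mean zero given $\w$, while $\nabla F_k(\w)-\bh$ is a function of $\w$. Taking the full expectation of \eqref{eq:onestep} now proves part (b).

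For $\eta<1/(4L)$, each term of \eqref{eq:G0} is at most the corresponding term of \eqref{eq:G}, and the third term of \eqref{eq:G} is nonnegative. Hence $G_0\leq G$. Also $0<1-\mu\eta\leq A<1$ and $\Delta_n\geq0$, so
\begin{equation}\label{eq:recursion}
\Delta_{n+1}\leq A\Delta_n+G_0\leq A\Delta_n+G.
\end{equation}
Iterating and summing the geometric series proves part (a).\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:lemma}
Under $\mathbb P_0$ the indicators are independent. Put $Y_j=Y_k=1$ and $Y_i=X_i$ for all other $i$, and let $M=\sum_{i\in\K}Y_i\geq2$. Then $M$ is independent of $(X_j,X_k)$, and $N\leq M$, with equality when $X_j=X_k=1$. Therefore
\begin{equation}\label{eq:reduce}
\E[a_ja_k]=\frac{q_jq_k}p\,\E_0[M^{-2}],\qquad
\alpha_j\geq\frac{q_j}p\,\E_0[M^{-1}],\qquad
\alpha_k\geq\frac{q_k}p\,\E_0[M^{-1}].
\end{equation}
For each $i\in\K$, the count $M_i=M-Y_i+1$ is independent of $Y_i$, equals $M$ when $Y_i=1$, and satisfies $M_i\leq M+1\leq\frac32M$. Thus
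\[
\E_0[M^{-1}]=\sum_{i\in\K}\E_0\big[Y_iM^{-2}\big]
=\sum_{i\in\K}\E_0[Y_i]\,\E_0\big[M_i^{-2}\big]
\geq\frac49\,\E_0[M]\,\E_0[M^{-2}].
\]
Multiply by $\E_0[M^{-1}]$ and use the Cauchy--Schwarz bound $\E_0[M]\,\E_0[M^{-1}]\geq1$. The result is $\E_0[M^{-2}]\leq\frac94\big(\E_0[M^{-1}]\big)^2$. By \eqref{eq:reduce}, $\E[a_ja_k]\leq\frac94p\,\alpha_j\alpha_k\leq\frac94\alpha_j\alpha_k$.\hfill$\square$

\section{Proof of Corollary~\ref{cor:uniform}}\label{app:corollary}
Since $\sum_ka_k=1$ and $\sum_ka_k^2=1/N$, symmetry gives $\alpha_k=1/K$ and $K\beta_k=\E[N^{-1}]$. The count $N_k=N-X_k+1$ is independent of $X_k$ under $\mathbb P_0$, and $N_k\leq2N$ whenever $N\geq1$. Hence
\[
\frac1K=\alpha_k=\frac qp\,\E_0\big[N_k^{-1}\big]\geq q\,\E\big[N_k^{-1}\big]
\geq\frac q2\,\E[N^{-1}]=\frac{qK}2\beta_k.
\]
So $\beta_k\leq2/(K^2q)$, and $G_0$ is at most \eqref{eq:uniform}. Iterating the first inequality in \eqref{eq:recursion} finishes the proof.\hfill$\square$

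\end{document}
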